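\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}

\title{The Hermitian Jacobi process out of equilibrium: local statistics and their universality for non-colliding diffusions released from a wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hermitian Jacobi process; Non-colliding diffusions; Sine process; Tracy--Widom law; Bessel process; Hard-edge Pearcey process.}

\begin{document}

\begin{abstract}
We find the single-time local eigenvalue statistics of the Hermitian Jacobi process started at the identity, when its size grows proportionally to that of the underlying unitary Brownian motion. We obtain the sine process in the bulk and the Tracy--Widom law at the soft edges. At an endpoint of $[0,1]$ whose Jacobi exponent is kept fixed, we obtain the Bessel process while the spectrum touches the endpoint, and the hard-edge Pearcey process at the explicit time when the contact begins. The same results are proved for non-colliding Jacobi diffusions in an arbitrary polynomial potential, started from an endpoint, for which the one-particle spectrum is in general not explicit. The proof turns the hook expansion of the moments into a double contour integral, and analyses it along explicit contours whose shape does not depend on the potential.
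\end{abstract}

\maketitle
\tableofcontents

\section{Motivations}
The Hermitian Jacobi process \cite{Dou} records the squared singular values of an $m\times p$ corner of a Brownian motion on the unitary group $U(d)$. Its moments were computed in \cite{DD}. Demni, Hamdi and Souissi \cite{DHS} reduced them to a sum over hooks, with two aims: to reach the large-size behaviour of the spectrum, and to describe an optical fiber whose modes are only partly mixed. On the macroscopic scale this behaviour is now well documented. The limit is the free Jacobi process \cite{DHH,Ham,DH}, and there are no outliers \cite{CDK}. These results do not describe individual eigenvalues, such as the smallest one, which is the gain of the weakest mode of the fiber.

Individual eigenvalues are understood at equilibrium, both for the Jacobi unitary ensemble \cite{Col,Jst} and for free fermions in a general potential \cite{DL}. In these cases the correlation kernel is a spectral projection. Out of equilibrium, the Gaussian and Wishart analogues are treated through double contour integrals \cite{Joh,BP}, and Dyson's Brownian motion in a potential through stochastic calculus \cite{HL,AH}. The work closest to ours is that of Liechty and Wang \cite{LW} on non-intersecting Brownian bridges between two reflecting or absorbing walls, which correspond to the Jacobi exponents $\pm1/2$. The hard-edge Pearcey process appears there, in the Wishart setting \cite{DF,KMW,DV}, and in a discrete growth model \cite{CK}. Correlation kernels for non-colliding diffusions with quadratic diffusivity and affine drift are given in \cite{Ass}. We know of no local limit theorem for the Hermitian Jacobi process at a finite time.

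Our starting point is a feature of the formula in \cite[Theorem 1]{DHS}. The term attached to a hook is a function of the arm, times a function of the leg, divided by the decay rate of that hook. Such terms are the residues of a double integral with a Cauchy kernel. It turns out that the integral only involves the two boundary solutions of a Sturm--Liouville equation, so that Jacobi polynomials play no role in it. We therefore add an arbitrary polynomial potential, strong enough to change the macroscopic picture.

Theorem \ref{main} is our main result. It assumes that $m/d$ has a positive limit. Whatever the number of wells of the potential, the bulk is a single interval at each time, the sine process appears at each of its points, and an edge lying inside $(0,1)$ has Tracy--Widom fluctuations. An edge lying on a wall with fixed exponent is described by the Bessel process, or by the hard-edge Pearcey process at the instant when it reaches or leaves the wall. The key to the proof is a sign property: the derivative of the action is, up to a constant, the Cauchy transform of a measure which changes sign only at the Fermi level. We exploit it with two classical tools, the Denjoy--Wolff theorem as used in free probability \cite{BB} and the factorization of generalized Nevanlinna functions \cite{DLLS}. The factorization provides explicit descent contours for all potentials at once.

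Section 2 describes the model and its macroscopic picture. In Section 3 we state the theorem and prove it in six steps. Section 4 spells out the case of the optical channel and lists the regimes that we do not cover.

\section{A review of the model and its macroscopic picture}
\subsection{The particle system}
Let $m\geq1$, let $r,s\geq0$, and let $U$ be a real polynomial. Set
\[
N=m+\frac{r+s}{2},\qquad a=\frac r{2N},\qquad b=\frac s{2N},\qquad w(x)=x^r(1-x)^s,
\]
and consider on $L^2((0,1),dx)$ the self-adjoint operator with core $\sqrt w\,C^\infty[0,1]$ given by
\[
H=-\frac1{N^2}\,\partial_x\,x(1-x)\,\partial_x+V,\qquad V(x)=\frac{a^2}{x}+\frac{b^2}{1-x}+U(x).
\]
It is related to the Jacobi generator $\mathcal L=x(1-x)\partial_x^2+(r+1-(r+s+2)x)\partial_x$ by
\begin{equation}\label{conj}
N^2w^{-1/2}Hw^{1/2}=-\mathcal L+\tfrac14(r+s)(r+s+2)+N^2U.
\end{equation}
Let $\zeta_0<\zeta_1<\cdots$ be its eigenvalues, $\varphi_k$ its real orthonormal eigenfunctions and $h_t$ the kernel of $e^{-NtH/2}$. The non-colliding process $1>\lambda_1(t)>\dots>\lambda_m(t)>0$ has the Karlin--McGregor transition density
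\begin{equation}\label{KM}
e^{Nt(\zeta_0+\dots+\zeta_{m-1})/2}\,\det\big(h_t(x_i,y_j)\big)\,\frac{\det(\varphi_{j-1}(y_i))}{\det(\varphi_{j-1}(x_i))}.
\end{equation}
We start all the particles from $1$, that is, we let $x_1,\dots,x_m\to1$ in \eqref{KM}. The limit is computed in Proposition \ref{kernel}.

Let $Y$ be the Brownian motion on $U(d)$ with $Y_0=\mathrm{Id}$ and $\mathbb E\,Y_t=e^{-t/2}\mathrm{Id}$. Let $X_t$ be its upper left $m\times p$ corner, where $m\le p\le d-m$. The eigenvalues of the Hermitian Jacobi process $J_t=X_tX_t^*$ correspond to
\[
U=0,\qquad r=p-m,\qquad s=d-p-m,\qquad N=d/2.
\]
Indeed, the Cauchy--Binet formula turns \eqref{KM} into the semi-group density recalled in \cite[Section 2]{DHS}, whose time variable is our $t/d$. Nonzero potentials arise for instance from Wright--Fisher diffusions with selection: for a polynomial $g$, the generator $\mathcal L+Nx(1-x)g(x)\partial_x$ corresponds to $U=x(1-x)g^2/4+(a-(a+b)x)g+O(1/N)$.

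\subsection{Arrival and departure times}
Square roots are principal, and $d\theta=dx/\sqrt{x(1-x)}$. For an interval $I\subset(0,1)$ put
\[
n_I(\omega)=\frac1\pi\int_I(\omega-V)_+^{1/2}\,d\theta,\qquad\text{so that}\qquad 2\int\frac{dn_I(\omega)}{\omega-\zeta}=\int_I\frac{d\theta}{\sqrt{V-\zeta}} .
\]
Since $V$ is Lipschitz in $\theta$ near a point of $\overline I$ where it is minimal, the density of $dn_I$ satisfies
\begin{equation}\label{dens}
\frac{dn_I}{d\omega}\ \geq\ c\,\big(\omega-\inf\nolimits_IV\big)_+^{1/2}\qquad\text{on bounded sets.}
\end{equation}
Write $n=n_{(0,1)}$. The Fermi level $\mu>\inf V$ is defined by $n(\mu)=1-a-b=m/N$. For $x\in[0,1]$, set
\[
d\nu=\mathbf 1_{\omega>\mu}\,dn_{(x,1)}-\mathbf 1_{\omega<\mu}\,dn_{(0,x)},
\]
and note that $(\omega-\mu)\,d\nu\ge0$. The function which governs the whole paper is
\begin{equation}\label{T}
T(\zeta,x)=2\int\frac{d\nu(\omega)}{\omega-\zeta}
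=2\int_\mu^\infty\frac{dn(\omega)}{\omega-\zeta}-\int_0^x\frac{d\theta}{\sqrt{V-\zeta}}
=2\int_{-\infty}^\mu\frac{dn(\omega)}{\zeta-\omega}+\int_x^1\frac{d\theta}{\sqrt{V-\zeta}} .
\end{equation}
Primes denote derivatives in $\zeta$. By \eqref{dens}, $T(\cdot,0)$ increases from $0$ to $\infty$ on $(-\infty,\mu)$, and $T(\cdot,1)$ decreases from $\infty$ to $0$ on $(\mu,\infty)$.

For $0<x<1$ let $v_-=\inf_{(0,x]}V$ and $v_+=\inf_{[x,1)}V$. The measure $\nu$ vanishes on $I_-=(-\infty,\min(\mu,v_-))$ and on the possibly empty interval $I_+=(\mu,v_+)$. Define
\[
T_-(x)=\sup_{I_-}T(\cdot,x),\qquad T_+(x)=\inf_{I_+}T(\cdot,x),\qquad \inf\emptyset=\infty .
\]
These will be the times at which the first particle reaches $x$ and the last one leaves it. For the two walls, put $v_0=b^2+U(0)$, $v_1=a^2+U(1)$ and
\[
t_0=\begin{cases}T(v_0,0)&\text{if }a=0,\ v_0<\mu,\\ \infty&\text{otherwise,}\end{cases}
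\qquad
t_1=\begin{cases}0&\text{if }b>0,\\ T(v_1,1)&\text{if }b=0,\ v_1>\mu,\\ \infty&\text{otherwise.}\end{cases}
\]

\begin{pro}\label{macro}
Let $0<x<1$.
\begin{enumerate}
\item If $\zeta_*$ is a non-real root of $T(\cdot,x)=t$, or a multiple root in $I_-\cup I_+$, then
\begin{equation}\label{fact}
T(\zeta,x)-t=\frac{(\zeta-\zeta_*)(\zeta-\overline{\zeta_*})}{\zeta-\mu}\,R(\zeta),\qquad R(\zeta)=2\int\frac{(\omega-\mu)\,d\nu(\omega)}{|\omega-\zeta_*|^2(\omega-\zeta)},
\end{equation}
and $\im R>0$ on the upper half-plane.
\item The maps $T_\pm:(0,1)\to(0,\infty]$ are continuous and non-increasing. Where $T_\pm$ is finite, it is strictly decreasing, $T_-<T_+$, and the extremum is attained at a unique point $\zeta_\pm$, at which $T''\ne0$. Moreover $T_-(0^+)=t_0$, $T_-(1^-)=0$, $T_+(0^+)=\infty$ and $T_+(1^-)=t_1$.
\item If $T_-(x)<t<T_+(x)$, then $T(\cdot,x)=t$ has exactly one root in the upper half-plane, and it is simple.
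\end{enumerate}
\end{pro}

\begin{proof}
(1) Take the second divided difference, at the points $\zeta,\zeta_*,\overline{\zeta_*}$, of
\begin{equation}\label{pick}
(\zeta-\mu)\big(T(\zeta,x)-t\big)=2\int\Big(\frac{\omega-\mu}{\omega-\zeta}-1\Big)d\nu(\omega)-t(\zeta-\mu).
\end{equation}

(2) If $v_-\ge\mu$, then $v_+<\mu$, and \eqref{dens} gives $T\to\infty$ as $\zeta\uparrow\mu$. Thus $T_-=\infty$. Suppose $v_-<\mu$. As $\zeta\to-\infty$, $T$ tends to $0$ through positive values, because $\nu$ has infinite positive mass and finite negative mass. As $\zeta\uparrow v_-$, \eqref{dens} gives $T'\to-\infty$. Hence $T$ has a positive maximum on $I_-$. Since $R>0$ on $I_-$, \eqref{fact} shows that every critical point in $I_-$ is a strict global maximum and is non-degenerate.

If $v_+>\mu$, the last expression in \eqref{T} is positive and has $T''>0$ on $I_+$. By \eqref{dens}, $T\to\infty$ at $\mu$ and $T'\to\infty$ at $v_+$, so the minimum is attained. In this case $v_-<\mu$, and we may apply \eqref{fact} with $t=T_-(x)$. The function $R$ increases on $I_+$, and $R(\mu^+)=0$ because $(\zeta-\mu)T\to0$. Therefore $T_+>T_-$.

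As $x$ increases, $T$ decreases strictly on $I_\pm$, $I_-$ shrinks and $I_+$ grows. This gives the monotonicity. Non-degenerate critical points persist under perturbation, so $T_\pm$ and $\zeta_\pm$ are continuous in $(x,a,b,U)$ where $T_\pm$ is finite. Continuity at infinite values follows from the lower semicontinuity of $T_-$ and from $T_+\ge T(v_+,1)$. The limits $t_0,t_1$ are read from \eqref{T}. Finally $I_+$ is empty for small $x$, and $T_-(1^-)=0$ because the positive part of $\nu$ decreases to zero as $x\to1$.

(3) By \eqref{pick}, $\zeta\mapsto\mu+(\zeta-\mu)T(\zeta,x)/t$ maps the upper half-plane to itself. It is $o(\zeta)$ along the imaginary axis. If it has no fixed point, its Denjoy--Wolff point $\ell$ is therefore real. The angular derivative there is finite, which means that $\int(\omega-\mu)(\omega-\ell)^{-2}d\nu<\infty$. By \eqref{dens} and $\min(v_-,v_+)<\mu$, this forces $\ell\in I_-\cup I_+$. Then $T(\ell,x)=t$, contrary to the assumption. Uniqueness and simplicity follow from \eqref{fact}.
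\end{proof}

Define $x_-(t)$ by $T_-(x_-(t))=t$ if $t<t_0$, and $x_-(t)=0$ otherwise. Define $x_+(t)$ by $T_+(x_+(t))=t$ if $t>t_1$, and $x_+(t)=1$ otherwise. The condition in (3) then reads $x_-(t)<x<x_+(t)$.

\section{Main result: The local statistics}
The limits are determinantal point processes. The sine process has kernel $\sin\pi(\xi-\xi')/\pi(\xi-\xi')$. The Airy process has kernel
\[
K_{\rm Ai}(\xi,\xi')=\frac1{(2\pi i)^2}\iint\frac{e^{Z^3/3-\xi'Z-W^3/3+\xi W}}{Z-W}\,dZ\,dW,
\]
where $Z$ runs upward along $1+e^{\pm i\pi/3}\R_+$ and $W$ along $-1+e^{\pm2i\pi/3}\R_+$. Its largest point has the GUE Tracy--Widom law \cite{TW}. On $(0,\infty)$, the Bessel process of index $r$ and the hard-edge Pearcey process of parameters $(r,\kappa)$ have kernels
\begin{align*}
B_r(\xi,\xi')&=\int_0^1J_r(2\sqrt{u\xi})\,J_r(2\sqrt{u\xi'})\,du,\\
\mathcal P_{r,\kappa}(\xi,\xi')&=\frac1{2\pi i}\int_0^\infty\!du\int_{-i\infty}^{i\infty}\!dz\ \frac{e^{(z^2-u^2)/2-\kappa(z-u)}}{u-z}\Big(\frac uz\Big)^{r/2}J_r(2\sqrt{u\xi})\,J_r(2\sqrt{z\xi'}).
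\end{align*}
Convergence of point processes will mean locally uniform convergence of all correlation functions.

We let $m\to\infty$, with $U$ of bounded degree, and we assume throughout that
\begin{equation}\label{regime}
(a,b,U)\longrightarrow(a^\circ,b^\circ,U^\circ),\qquad a^\circ+b^\circ<1 .
\end{equation}
A superscript $\circ$ marks a quantity computed from the limiting parameters. The other quantities are computed from the current ones, so that no rate is required in \eqref{regime}.

\begin{teo}\label{main}
Assume \eqref{regime}. In {\rm(1)--(3)}, the time $t>0$ is fixed.
\begin{enumerate}
\item {\rm Bulk.} Let $x^\circ_-(t)<x<x^\circ_+(t)$, let $\zeta_*$ be the root of $T(\cdot,x)=t$ in the upper half-plane, and put
\[
\varrho=\frac{\re\sqrt{\zeta_*-V(x)}}{\pi\sqrt{x(1-x)}} .
\]
The points $N\varrho\,(\lambda_k(t)-x)$ converge to the sine process.
\item {\rm Soft edges.} Take the sign $-$ if $t<t_0^\circ$, or the sign $+$ if $t>t_1^\circ$. With $x_\pm=x_\pm(t)$, put
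\[
\gamma_\pm=\big(x_\pm(1-x_\pm)(V(x_\pm)-\zeta_\pm)\big)^{1/2}\,\big|2T''(\zeta_\pm,x_\pm)\big|^{1/3}.
\]
The points $\pm N^{2/3}(\lambda_k(t)-x_\pm)/\gamma_\pm$ converge to the Airy process, and the largest of them converges in distribution to the Tracy--Widom law.
\item {\rm Hard edges.} Let $r$ be fixed and $t>t_0^\circ$, and let $\zeta_*<\mu$ solve $T(\zeta_*,0)=t$. The points $N^2(\zeta_*-v_0)\lambda_k(t)$ converge to the Bessel process of index $r$. Let $s$ be fixed and $t<t_1^\circ$, and let $\zeta_*>\mu$ solve $T(\zeta_*,1)=t$. The points $N^2(\zeta_*-v_1)(1-\lambda_k(t))$ converge to the Bessel process of index $s$.
\item {\rm Transitions.} Fix $\kappa\in\R$. Let $r$ be fixed and $t_0^\circ<\infty$, and put
\[
\sigma=\big(N|T'(v_0,0)|/2\big)^{1/2},\qquad t=T(v_0,0)+2\kappa\sigma/N.
\]
The points $N^2\lambda_k(t)/\sigma$ converge to the hard-edge Pearcey process of parameters $(r,\kappa)$. If $s$ is fixed and $t_1^\circ<\infty$, the same holds for $N^2(1-\lambda_k(t))/\sigma$ with parameters $(s,\kappa)$, where now $\sigma=(N|T'(v_1,1)|/2)^{1/2}$ and $t=T(v_1,1)-2\kappa\sigma/N$.
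\end{enumerate}
\end{teo}

In the proof we use freely the spectral and oscillation theory of Sturm--Liouville operators \cite{Wei}.

\subsection{From hooks to a double integral}
Let $\eta=\log(x/(1-x))$, and denote $\partial_\eta=x(1-x)\partial_x$ by a dot. The equation $H\psi=\zeta\psi$ becomes
\begin{equation}\label{ode}
\ddot\psi=N^2Q\,\psi,\qquad Q(x,\zeta)=x(1-x)\big(V(x)-\zeta\big),
\end{equation}
and $Q$ is a polynomial in $x$. For $\iota\in\{0,1\}$, let $\psi_\iota(\zeta,x)$ be the solution such that $\psi_\iota/\sqrt w$ is analytic at $x=\iota$ and equals $1$ there. It is entire in $\zeta$, of order at most $1/2$. The Wronskian $D=N^{-2}(\psi_0\dot\psi_1-\dot\psi_0\psi_1)$ has simple zeros, located at the $\zeta_k$, and the kernel of $(\zeta-H)^{-1}$ is
\[
G(\zeta;x,y)=\psi_0(\zeta,\min(x,y))\,\psi_1(\zeta,\max(x,y))/D(\zeta).
\]
Split $D=AE$, where $A(\zeta)=\prod_{j<m}(\zeta-\zeta_j)$, and set
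\[
\Phi(u,x)=\frac{e^{Ntu/2}\psi_1(u,x)}{A(u)},\qquad \Psi(z,y)=\frac{e^{-Ntz/2}\psi_0(z,y)}{E(z)} .
\]
Let $\alpha_j(x)$ be the residue of $\Phi$ at $\zeta_j$, $j<m$, and $\beta_k(y)$ that of $\Psi$ at $\zeta_k$, $k\ge m$. The residues of $G$ give
\begin{equation}\label{res}
\alpha_j(x)\Psi(\zeta_j,y)=\varphi_j(x)\varphi_j(y),\qquad \Phi(\zeta_k,x)\beta_k(y)=\varphi_k(x)\varphi_k(y).
\end{equation}
From now on, $\Sigma$ denotes a positively oriented contour. The letter $\Gamma$ denotes a downward contour which crosses $\R$ once and goes to infinity inside the sectors $\pi/6\le|\arg z|\le 5\pi/12$.

\begin{pro}\label{kernel}
For $t>0$ the points $\lambda_k(t)$ form a determinantal process with kernel
\begin{equation}\label{K}
K(x,y)=\sum_{j<m}\varphi_j(x)\varphi_j(y)+\sum_{j<m\le k}\frac{\alpha_j(x)\beta_k(y)}{\zeta_k-\zeta_j}
=\frac1{(2\pi i)^2}\oint_\Sigma du\int_\Gamma dz\,\frac{\Phi(u,x)\Psi(z,y)}{z-u},
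\end{equation}
where $\Sigma$ encloses $\zeta_0,\dots,\zeta_{m-1}$ and $\Gamma$ passes to the left of $\Sigma$.
\end{pro}

\begin{proof}
Write $\varphi_k=c_k\psi_1(\zeta_k,\cdot)$. By the Feynman--Kac formula and \eqref{conj}, $h_t(x,y)/\sqrt{w(x)w(y)}$ is bounded for every $t>0$. Hence $c_k$ and $\varphi_k$ are $O(e^{\delta\zeta_k})$ for every $\delta>0$. Also $\psi_1/\sqrt w=O(e^{C\sqrt{|\zeta|}})$ for complex $x$ near $1$. The series $h_t(x,y)=\sum_ke^{-Nt\zeta_k/2}\varphi_k(x)\varphi_k(y)$ may thus be expanded termwise at $x=1$.

By the Frobenius recursion, the coefficient of $(1-x)^l$ in $\psi_1/\sqrt w$ is a polynomial $\pi_l(\zeta)$ of degree exactly $l$. As the $x_i$ tend to $1$, we get
\[
\frac{\det(h_t(x_i,y_j))}{\det(\varphi_{j-1}(x_i))}\longrightarrow
\frac{\det\big(\sum_ke^{-Nt\zeta_k/2}c_k\pi_l(\zeta_k)\varphi_k(y_i)\big)_{l,i}}{\det\big(c_j\pi_l(\zeta_j)\big)_{l,j}},\qquad 0\le l,j<m .
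\]
The ratio is unchanged if the $\pi_l$ are replaced by the Lagrange polynomials $\ell_j(\zeta)=A(\zeta)/((\zeta-\zeta_j)A'(\zeta_j))$. The limit of \eqref{KM} is therefore $\det(\varphi_j(y_i))\det(\chi_j(y_i))$, where
\[
\chi_j=\varphi_j+\sum_{k\ge m}e^{-Nt(\zeta_k-\zeta_j)/2}\,\frac{c_k}{c_j}\,\ell_j(\zeta_k)\,\varphi_k .
\]
The families $(\varphi_j)_{j<m}$ and $(\chi_j)_{j<m}$ are biorthogonal. So the limit is a probability density, and it is determinantal with kernel $\sum_{j<m}\varphi_j(x)\chi_j(y)$, see \cite{Bor}. Since $c_k\varphi_k=\psi_0(\zeta_k,\cdot)/D'(\zeta_k)$, this is the first expression in \eqref{K}.

The second follows by residues, the pole $z=u$ giving the first sum by \eqref{res}. We may close $\Gamma$ to the right because $\psi_0/E$ is a quotient of entire functions of order at most $1/2$, hence is $O(\exp|z|^{3/4})$ on $\Gamma$ and on suitable large circles.
\end{proof}

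\begin{rem}
Let $U=0$. The pair $j<m\le k$ corresponds to the hook $\tau$ with $\tau_1=k-m+1$ and $l(\tau)=m-j$. Then $N^2(\zeta_k-\zeta_j)=(\tau_1+l(\tau)-1)(r+s+\tau_1+2m-l(\tau))$, which is the denominator in \cite[Theorem 1]{DHS}.
\end{rem}

We also need the two formulas obtained by turning only one of the sums into an integral. Let $c$ be real and not an eigenvalue. If $c<\zeta_m$ and $\Gamma$ crosses $\R$ at $c$, then by \eqref{res}
\begin{equation}\label{K0}
K(x,y)=\sum_{\zeta_j<c}\varphi_j(x)\varphi_j(y)+\sum_{j<m}\frac{\alpha_j(x)}{2\pi i}\int_\Gamma\frac{\Psi(z,y)}{z-\zeta_j}\,dz .
\end{equation}
If $c>\zeta_{m-1}$ and $\Sigma$ encloses exactly the eigenvalues smaller than $c$, then
\begin{equation}\label{K1}
K(x,y)=\sum_{\zeta_k<c}\varphi_k(x)\varphi_k(y)+\sum_{k\ge m}\frac{\beta_k(y)}{2\pi i}\oint_\Sigma\frac{\Phi(u,x)}{\zeta_k-u}\,du .
\end{equation}

\subsection{Estimates on the integrand}
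\begin{lem}\label{weyl}
The numbers of zeros smaller than $\omega$ of $\psi_0(\cdot,x)$, $\psi_1(\cdot,x)$ and $D$ are
\[
Nn_I(\omega)+O\big(\log(N+|\omega|)\big),\qquad I=(0,x),\ (x,1),\ (0,1)\ \text{respectively},
\]
uniformly in $x$ and $\omega$. All the zeros are real and at least $\inf_IV$.
\end{lem}

\begin{proof}
The zeros are the eigenvalues of $H$ on $I$, with a Dirichlet condition at $x$. This gives the last assertion. By Sturm's theorem, we have to count the zeros in $I$ of a real solution of $\ddot\psi+N^2q\psi=0$, where $q=-Q(\cdot,\omega)$.

We have $q\le Me^{-|\eta|}$ with $M=1+|\omega|+\max_{[0,1]}|U|$. Put $\epsilon=1/(N^4M)$. As $q$ is a polynomial in $x$ of bounded degree, $I$ splits into a bounded number of intervals on which $q$ is monotone and $q-\epsilon$ has constant sign. Where $q\ge\epsilon$, the Pr\"ufer angle defined by $\tan\vartheta=N\sqrt q\,\psi/\dot\psi$ satisfies $\dot\vartheta=N\sqrt q+(\dot q/4q)\sin2\vartheta$. The number of zeros there is $\pi^{-1}N\int\sqrt q\,d\eta+O(1+\log(M/\epsilon))$. Where $q\le\epsilon$, we have $N^2q\le e^{-|\eta|/2}$. There $N\int\sqrt{q_+}\,d\eta=O(1)$, and the number of zeros is $O(1)$ by comparison with the non-oscillatory equation $\ddot\psi+e^{-|\eta|/2}\psi=0$. Finally $\sqrt{q_+}\,d\eta=(\omega-V)_+^{1/2}d\theta$.
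\end{proof}

Define the action on the upper half-plane by
\[
S(\zeta)=S(\zeta,x)=\frac12\int_i^\zeta\big(T(z,x)-t\big)\,dz .
\]
It extends holomorphically across $I_\pm$. Since the $n_I$ are H\"older continuous, $\re S$ extends continuously to $\C$, symmetrically in the real axis. In closed sectors avoiding the positive axis, $S(\zeta)=-t\zeta/2+O(|\zeta|^{1/2})$ at infinity.

\begin{lem}\label{global}
Let $x\to x^\circ\in(0,1)$. Locally uniformly off the real axis,
\begin{equation}\label{E1}
\Psi'/\Psi=\tfrac N2(T-t)+O(\log N),\qquad \Phi'/\Phi=-\tfrac N2(T-t)+O(\log N).
\end{equation}
The first estimate also holds near each point of $I_-^\circ$, and the second near each point of $I_+^\circ$. Moreover
\begin{equation}\label{E2}
\Big|\frac{\Psi(\zeta,x)}{\Psi(i,x)}\Big|\le e^{N\re S^\circ(\zeta)+o(N)},\qquad
\Big|\frac{\Phi(\zeta,x)}{\Phi(i,x)}\Big|\le e^{-N\re S^\circ(\zeta)+o(N)},
\end{equation}
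locally uniformly off $[\mu^\circ,\infty)$ and off $(-\infty,\mu^\circ]$ respectively. The reverse inequalities hold locally uniformly off $[v_-^\circ,\infty)$ and off $[v_+^\circ,\infty)$ respectively. On the far part of $\Gamma$, the first ratio is at most $e^{-Nt|\zeta|/10}$.
\end{lem}

\begin{proof}
Let $f$ be one of $\psi_0(\cdot,x)$, $\psi_1(\cdot,x)$, $A$, $E$, and let $\mathcal N_f$ be the counting function of its zeros. By Hadamard's theorem, $f'/f=-\int\mathcal N_f(\omega)(\omega-\zeta)^{-2}d\omega$. We have $\mathcal N_A=\min(\mathcal N_D,m)$, $\mathcal N_E=(\mathcal N_D-m)_+$ and $m=Nn(\mu)$. Lemma \ref{weyl} therefore gives $\zeta_{m-1},\zeta_m\to\mu^\circ$ and \eqref{E1}.

It also shows that $N^{-1}\log|f(\zeta)/f(i)|$ converges locally uniformly off the half-line carrying the zeros, and that it is $O(|\zeta|^{1/2})$ on the far part of $\Gamma$. The limit is continuous on $\C$, and $|f(\zeta)|$ increases with $|\im\zeta|$. Hence the limit is an asymptotic upper bound, locally uniformly on all of $\C$. We obtain \eqref{E2} by using the upper bound for the numerators of $\Psi,\Phi$ and the convergence for their denominators. Exchanging these roles gives the reverse inequalities.
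\end{proof}

\begin{lem}\label{local}
Let $x^\circ\in(0,1)$ and $\zeta^\circ\in\C$ satisfy $Q^\circ(x^\circ,\zeta^\circ)\notin(-\infty,0]$. Uniformly for $(x,\zeta)$ near $(x^\circ,\zeta^\circ)$ with $\zeta$ at distance at least $N^{-2}$ from the spectrum,
\[
\dot\psi_0/\psi_0=N\sqrt Q+O(1),\qquad \dot\psi_1/\psi_1=-N\sqrt Q+O(1),\qquad G(\zeta;x,x)=-\frac N{2\sqrt Q}+O(1).
\]
\end{lem}

\begin{proof}
On a fixed interval $I$ around $x^\circ$, $\re\sqrt Q$ is bounded below by a positive constant. By the Liouville--Green theorem \cite[Chapter 6]{Olv}, \eqref{ode} has two solutions on $I$ with $\dot y_\pm/y_\pm=\pm N\sqrt Q+O(1)$. We normalize them by $y_\pm(x)=1$.

If $f=(\zeta-H)^{-1}h$, then $\|f\|\le N^2\|h\|$ and $\|\ddot f\|_{L^2(I)}\le CN^4\|h\|$, so $|f(x)|\le CN^4\|h\|$. By duality, $g=G(\zeta;x,\cdot)$ has $L^2$ norm $O(N^4)$. Write $g=p_+y_++p_-y_-$ to the left of $x$, and $g=q_+y_++q_-y_-$ to the right. Near the left end of $I$, $y_-$ is exponentially large and $y_+$ is exponentially small. The opposite holds near the right end. Thus, for some $c>0$,
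\[
|p_-|\le e^{-cN}(1+|p_+|),\qquad |q_+|\le e^{-cN}(1+|q_-|).
\]
At $x$, the function $g$ is continuous and $\dot g$ jumps by $N^2$. This gives $p_+-q_+=q_--p_-=-N/(2\sqrt Q)+O(1)$. So $p_-$ and $q_+$ are exponentially small. The lemma follows because $g$ is proportional to $\psi_0$ on the left and to $\psi_1$ on the right.
\end{proof}

Note that $\Phi(\zeta,x)\Psi(\zeta,x)=G(\zeta;x,x)$. Let $x,y,x_*$ tend to $x^\circ$, and let $z$ and $u$ be as in Lemma \ref{local}. Integrating its estimates, we obtain
\begin{equation}\label{prod}
\Phi(u,x)\Psi(z,y)=-\frac{N(1+o(1))}{2\sqrt{Q(x_*,u)}}\ \frac{\Psi(z,x_*)}{\Psi(u,x_*)}\,
\exp\Big(N\int_{x_*}^y\sqrt{V-z}\,d\theta-N\int_{x_*}^x\sqrt{V-u}\,d\theta\Big).
\end{equation}
The same formula holds with $Q(x_*,z)$ in place of $Q(x_*,u)$ and $\Phi(u,x_*)/\Phi(z,x_*)$ in place of the ratio. In particular $\Phi(i,x)\Psi(i,y)=e^{o(N)}$.

\subsection{Descent contours for every potential}
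Let $\zeta_*$ be as in Proposition \ref{macro}(1), with $\im\zeta_*\ge0$ and $t>0$. Put $\rho_*=|\zeta_*-\mu|$ and
\[
\varpi(\rho)=\operatorname{sgn}(\rho-\rho_*)\Big(\frac{\rho^2-\rho_*^2}2-\rho_*^2\log\frac\rho{\rho_*}\Big)^{1/2},\qquad
C_\pm=\big\{\zeta:\ \re(\zeta-\zeta_*)=\pm\varpi(|\zeta-\mu|)\big\}.
\]
The function $\varpi$ increases from $-\infty$ to $\infty$ and is equivalent to $\rho/\sqrt2$ at infinity. The second derivative of $\varpi^2$ is $1+\rho_*^2/\rho^2$, so $\varpi(\rho)<\rho-\rho_*$ for $\rho\neq\rho_*$.

It follows that $C_\pm$ are curves, symmetric in the real axis, whose upper halves are parametrized by $\rho=|\zeta-\mu|$. The curve $C_+$ meets $(-\infty,\mu)$ once and goes to infinity in the directions $e^{\pm i\pi/4}$. The curve $C_-$ meets $(\mu,\infty)$ once and goes to infinity in the directions $e^{\pm3i\pi/4}$. They have no other real point, except $\zeta_*$ when it is real, and they intersect only at $\zeta_*$ and $\overline{\zeta_*}$. We call \emph{inner} and \emph{outer} their parts where $\rho\le\rho_*$ and $\rho\ge\rho_*$.

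\begin{lem}\label{contours}
As one moves away from $\zeta_*$ in the upper half-plane, $\re S$ decreases strictly along $C_+$ and increases strictly along $C_-$. If $\zeta_*$ is not real, the two curves are orthogonal at $\zeta_*$ and these two extrema are non-degenerate.
\end{lem}

\begin{proof}
Let $\Omega$ be the primitive of $(\zeta-\zeta_*)(\zeta-\overline{\zeta_*})/(\zeta-\mu)$ which vanishes at $\zeta_*$. A direct computation gives
\[
\re\Omega(\zeta)=\big(\re(\zeta-\zeta_*)\big)^2-\varpi(|\zeta-\mu|)^2 .
\]
Thus $d\Omega$ is purely imaginary along $C_\pm$, and it vanishes only at $\zeta_*$. By \eqref{fact},
\[
d\re S=-\tfrac12\,\im R\ \,d\im\Omega\qquad\text{along }C_\pm .
\]
Since $\im R>0$, $\re S$ is strictly monotone on each arc issued from $\zeta_*$. On the outer arcs, the direction of monotonicity is given by $S\sim-t\zeta/2$. The sign of $\im\Omega$ alternates between consecutive arcs at $\zeta_*$, which gives the direction on the inner arcs. If $\zeta_*$ is not real, then $\Omega''(\zeta_*)\ne0$ and $\im R(\zeta_*)>0$, and the last assertion follows.
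\end{proof}

When $C_-$ is used as a closed contour, we close it on the left by an arc of a large fixed circle. On this arc $\re S>\re S(\zeta_*)+1$.

\subsection{The bulk}
Let $x_*$ be the point in Theorem \ref{main}(1), and let $x,y=x_*+O(1/N)$. In \eqref{K}, take $\Sigma=C_-$ and then move $\Gamma$ to $C_+$. No pole of $\Psi$ is crossed, and the pole $z=u$ is crossed when $u$ lies on the outer part of $C_-$ or on the closing arc. Hence
\[
K(x,y)=\frac1{2\pi i}\int_{\zeta_*}^{\overline{\zeta_*}}\Phi(u,x)\Psi(u,y)\,du+\frac1{(2\pi i)^2}\oint_{C_-}du\int_{C_+}dz\,\frac{\Phi(u,x)\Psi(z,y)}{z-u},
\]
where the first path passes to the left of the spectrum.

By \eqref{E2} and Lemma \ref{contours}, the double integral changes by an exponentially small amount if we restrict $z$ and $u$ to small fixed discs around $\zeta_*$ and $\overline{\zeta_*}$. Near $\zeta_*$, \eqref{prod}, \eqref{E1} and Lemma \ref{contours} give
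\[
|\Phi(u,x)\Psi(z,y)|\le CN\exp\big(-cN(|z-\zeta_*|^2+|u-\zeta_*|^2)\big),
\]
and the left side is invariant under conjugation of $z$ or $u$. As the contours cross transversally, the double integral is $O(N^{1/2})$.

In the single integral, use \eqref{prod} with $z=u$ and substitute $k=\sqrt{V(x_*)-u}/\sqrt{x_*(1-x_*)}$. Then $dk=-du/(2\sqrt Q)$, and the value $k_*$ of $k$ at $\zeta_*$ has imaginary part $-\pi\varrho$. We find
\[
K(x,y)=\frac N{2\pi i}\int_{k_*}^{\overline{k_*}}e^{Nk(y-x)}dk+o(N)=e^{N(y-x)\re k_*}\,\frac{\sin\pi N\varrho(y-x)}{\pi(y-x)}+o(N).
\]
The exponential factor cancels in determinants. This proves (1).

\subsection{The soft edges}
We begin with the lower edge. Write $x_*=x_-(t)$, $\zeta_*=\zeta_-$ and
\[
\epsilon=\Big(\frac4{N|T''(\zeta_*,x_*)|}\Big)^{1/3},\qquad x=x_*-\gamma_-N^{-2/3}\xi,\qquad y=x_*-\gamma_-N^{-2/3}\xi',
\]
with $\xi,\xi'$ bounded. The definition of $\gamma_-$ means that $N\epsilon/(2\sqrt{Q(x_*,\zeta_*)})=N^{2/3}/\gamma_-$.

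\emph{The contours.} We start from the curves of the limiting parameters, and take $C_+$ for $\Gamma$ and the inner part of $C_-$ for $\Sigma$. They leave $\zeta_*^\circ$ at the angles $\pi/2$ and $\pi/6$. Near this point, $S^\circ-S^\circ(\zeta_*^\circ)$ is equivalent to a negative multiple of $(\zeta-\zeta_*^\circ)^3$. By Lemma \ref{contours}, the two curves therefore lie in the sector of descent bisected by the angle $2\pi/3$ and in the sector of ascent bisected by $\pi/3$. We deform them inside these sectors so that they follow the bisectors in a small fixed disc. Inside the disc, we then move the vertices to real points
\[
c_\Gamma=\zeta_*-\epsilon+O(1/N),\qquad c_\Sigma=\zeta_*+\epsilon+O(1/N)
\]
at distance at least $2N^{-2}$ from the spectrum. This is possible because a bounded interval contains $O(N)$ eigenvalues. The bounds \eqref{E2} hold on the whole of $\Gamma$ and $\Sigma$ respectively. For $\Phi$ inside the disc, this follows from $\Phi=G/\Psi$, Lemma \ref{local} and the reverse inequality for $\Psi$.

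Apply \eqref{K0} with $c=c_\Gamma$, and collect the terms with $\zeta_j>c_\Sigma$ into an integral over $\Sigma$. By \eqref{res},
\begin{multline}\label{edge}
K(x,y)=\frac1{(2\pi i)^2}\oint_\Sigma du\int_\Gamma dz\,\frac{\Phi(u,x)\Psi(z,y)}{z-u}\\
+\sum_{\zeta_j<c_\Gamma}\varphi_j(x)\varphi_j(y)+\sum_{\zeta_j<c_\Sigma}\frac{\varphi_j(x)^2}{2\pi i}\int_\Gamma\frac{\Psi(z,y)}{\Psi(\zeta_j,x)}\,\frac{dz}{z-\zeta_j}.
\end{multline}

\emph{The two sums.} Since $\zeta_*^\circ<v_-^\circ$, there is $\delta>0$ such that $V-\zeta_j\ge\delta$ on $(0,x_*+2\delta)$ whenever $\zeta_j<c_\Sigma$. By \eqref{ode}, $|\varphi_j|$ is increasing and convex in $\eta$ on this interval, and it grows at an exponential rate of order $N$ beyond $x_*$. As $\|\varphi_j\|=1$, both $\varphi_j$ and $\dot\varphi_j$ are $O(e^{-cN})$ on $(0,x_*+\delta)$. Next, $\re S^\circ$ decreases on $I_-^\circ$, because $T^\circ\le t$ there. By Lemma \ref{global}, the integrals in the last sum are therefore at most $e^{o(N)}$. So both sums are exponentially small.

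\emph{The double integral.} By \eqref{E2}, only the part where $z$ and $u$ both lie in the small disc is not exponentially small. There, put $z=\zeta_*-\epsilon Z$ and $u=\zeta_*-\epsilon W$. Taylor's formula and \eqref{E1} give
\begin{align*}
\log\frac{\Psi(z,x_*)}{\Psi(\zeta_*,x_*)}&=\frac{Z^3}3+O\big(\epsilon|Z|^4+\epsilon|Z|\log N\big),\\
N\int_{x_*}^y\big(\sqrt{V-z}-\sqrt{V-\zeta_*}\big)\,d\theta&=-\xi'Z+O\big(\epsilon(1+|Z|^2)\big),
\end{align*}
and likewise for $u$. Since $\epsilon|Z|$ and $\epsilon|W|$ are small in the disc, the cubic terms dominate along the rays. By \eqref{prod} and dominated convergence,
\[
\gamma_-N^{-2/3}\exp\Big(-N\int_x^y\sqrt{V-\zeta_*}\,d\theta\Big)K(x,y)\longrightarrow K_{\rm Ai}(\xi,\xi')
\]
locally uniformly. The exponential factor cancels in determinants. It is $e^{O(N^{1/3})}$, so it does not affect the terms we discarded.

\emph{The extreme particle.} It remains to exclude particles far beyond the edge. If $f$ and $g$ solve \eqref{ode} with parameters $u$ and $z$, then $\partial_x(\dot fg-f\dot g)=N^2(z-u)fg$. When both are multiples of $\psi_0$, the function $\dot fg-f\dot g$ vanishes at $0$. We use this to integrate \eqref{K0} along the diagonal, and we collect the terms as in \eqref{edge}. The remaining sums are again exponentially small, so
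\[
\int_0^xK(y,y)\,dy=\frac1{(2\pi i)^2}\oint_\Sigma du\int_\Gamma dz\,\frac{\dot\Phi(u,x)\Psi(z,x)-\Phi(u,x)\dot\Psi(z,x)}{N^2(z-u)^2}+o(1).
\]
Outside the disc, the derivatives satisfy the same exponential bounds as the functions. Indeed these bounds are uniform on an interval of length $1/N$ around $x$, and \eqref{ode} then controls the derivatives. Inside the disc, the derivatives are given by Lemma \ref{local}. The previous computation yields
\[
\int_0^xK(y,y)\,dy\longrightarrow\frac1{(2\pi i)^2}\iint\frac{e^{Z^3/3-W^3/3-\xi(Z-W)}}{(Z-W)^2}\,dZ\,dW=\int_\xi^\infty K_{\rm Ai}(\xi',\xi')\,d\xi' .
\]
The left side is the mean number of rescaled points larger than $\xi$, and the right side tends to $0$ as $\xi\to\infty$. Gap probabilities of bounded intervals converge, being Fredholm determinants of uniformly convergent kernels. The Tracy--Widom limit follows.

\emph{The upper edge.} The roles of $(\Phi,\Sigma)$ and $(\Psi,\Gamma)$ are exchanged, and now $\zeta_*=\zeta_+$ and $T''>0$. Take $C_-$ for $\Sigma$ and the outer part of $C_+$ for $\Gamma$. They leave $\zeta_*^\circ$ at the angles $\pi/2$ and $\pi/6$. We straighten them to $2\pi/3$ and $\pi/3$, with vertices $c_\Sigma=\zeta_*-\epsilon+O(1/N)$ and $c_\Gamma=\zeta_*+\epsilon+O(1/N)$. By \eqref{K1}, $K$ is the double integral plus
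\[
\sum_{\zeta_k<c_\Sigma}\varphi_k(x)\varphi_k(y)+\sum_{k\ge m,\ \zeta_k<c_\Gamma}\frac{\varphi_k(y)^2}{2\pi i}\oint_\Sigma\frac{\Phi(u,x)}{\Phi(\zeta_k,y)}\,\frac{du}{\zeta_k-u}.
\]
These $\varphi_k$ are exponentially small on $(x_*-\delta,1)$, since $\zeta_*^\circ<v_+^\circ$. The integrals are at most $e^{o(N)}$ by Lemma \ref{global}, since $\re S^\circ$ increases on $[\mu^\circ,\zeta_*^\circ]$. In the double integral we put $z=\zeta_*+\epsilon Z$, $u=\zeta_*+\epsilon W$, and use the versions of \eqref{prod} and \eqref{E1} which involve $\Phi$. For the extreme particle we integrate \eqref{K1} over $(x,1)$, where $\beta_k$ and $\Phi$ are multiples of $\psi_1$. The limits are the same, and (2) is proved.

\subsection{The walls: end of the proof}
Consider first the wall $0$, with $r$ fixed. Put $P(z)=e^{Ntz/2}E(z)$, so that $\Psi=\psi_0/P$, and let $\rho_j=\|\psi_0(\zeta_j,\cdot)\|^{-2}$. By \eqref{res}, $\alpha_j=\rho_jP(\zeta_j)\psi_0(\zeta_j,\cdot)$. Since $P(\zeta_j)=0$ for $j\ge m$, \eqref{K0} becomes
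\begin{equation}\label{wall}
K(x,y)=\sum_{j\ge0}\rho_j\,\psi_0(\zeta_j,x)\Big[\mathbf 1_{\zeta_j<c}\,\psi_0(\zeta_j,y)+\frac1{2\pi i}\int\frac{P(\zeta_j)}{P(z)}\,\frac{\psi_0(z,y)}{\zeta_j-z}\,dz\Big].
\end{equation}
Here $z$ runs upward along the wedge with vertex $c$ and half-angle $\pi/3$ which opens towards the zeros of $P$.

By \eqref{K1}, the transposed kernel $K(y,x)$ is given by the same formula, with $\psi_1$ in place of $\psi_0$, $P(z)=e^{-Ntz/2}A(z)$ and $c>\zeta_{m-1}$. The argument below uses only that the zeros of $P$ lie on one side of $c$. So it applies to the wall $1$ as well, with $(1-x,s,v_1,T(\cdot,1))$ in place of $(x,r,v_0,T(\cdot,0))$.

\begin{lem}\label{bessel}
Let $L/N\to\infty$, and put
\[
f_L(\Lambda,\xi)=\frac{\psi_0(v_0+L\Lambda/N^2,\ \xi/L)}{\sqrt{w(\xi/L)}},\qquad \mathfrak m_L=L^{-r-1}\sum_j\rho_j\,\delta_{N^2(\zeta_j-v_0)/L}.
\]
Then $f_L\to f_\infty=\Gamma(r+1)(\Lambda\xi)^{-r/2}J_r(2\sqrt{\Lambda\xi})$ locally uniformly on $\C\times[0,\infty)$, and $|f_L|\le Ce^{C\sqrt{|\Lambda|}}$ for bounded $\xi$. Moreover $\mathfrak m_L([-M,M])\le CM^{r+1}$ for $M\ge1$, and $\mathfrak m_L$ converges vaguely to $\Gamma(r+1)^{-2}\mathbf 1_{\Lambda>0}\Lambda^rd\Lambda$.
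\end{lem}

\begin{proof}
Let $w_L(\xi)=\xi^r(1-\xi/L)^s$. For bounded $\xi$ we have $w_L=\xi^r(1+o(1))$, and \eqref{conj} gives
\[
\partial_\xi\big(\xi(1-\xi/L)\,w_L\,\partial_\xi f_L\big)=-\big(\Lambda+O(N/L)\big)\,w_Lf_L,\qquad f_L(\Lambda,0)=1 .
\]
Iterating the associated Volterra equation gives the assertions on $f_L$. It also gives $\delta>0$ such that $f_L\ge1/2$ for $\Lambda\in[-M,M]$ and $\xi\le\delta/M$.

The transform $\hat g_L(\Lambda)=\int gf_Lw_L\,d\xi$ is an isometry from $L^2(w_L)$ to $L^2(\mathfrak m_L)$. Applying it to the indicator of $[0,\delta/M]$ gives the bound on $\mathfrak m_L$. Now let $g\in C_c^\infty[0,\infty)$. Applying the isometry to the image of $g$ under the differential operator shows that $\int\Lambda^2|\hat g_L|^2d\mathfrak m_L$ is bounded. Hence Parseval's identity passes to every vague limit $\mathfrak m$ of $\mathfrak m_L$.

So $g\mapsto\hat g_\infty$ extends to an isometry from $L^2(\xi^rd\xi)$ into $L^2(\mathfrak m)$. On the core $C_c^\infty[0,\infty)$, it intertwines the Bessel operator $-\xi\partial_\xi^2-(r+1)\partial_\xi$ with multiplication by $\Lambda$. It therefore intertwines their resolvents, and $|\hat g_\infty|^2\mathfrak m$ is the spectral measure of $g$. Hankel's inversion theorem now identifies $\mathfrak m$.
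\end{proof}

In case (4), take $c=v_0$ and $L=N^2/\sigma$. In case (3), take for $c$ the unique critical point of $P$ on the side of its zeros where $\zeta_*$ lies, and put $L=N^2(\zeta_*-v_0)$ and $\sigma=(N|T'(\zeta_*,0)|/2)^{1/2}$. Then $c-\zeta_*\to0$ by Lemma \ref{weyl}. If $c$ is an eigenvalue, we shift it by $o(1/N)$. In both cases,
\[
\frac{P(c+Z/\sigma)}{P(c)}=e^{\kappa_NZ}\prod_k(1-\epsilon_kZ)e^{\epsilon_kZ},\qquad \epsilon_k=\frac1{\sigma(\zeta_k-c)},\qquad\kappa_N=\frac{P'(c)}{\sigma P(c)},
\]
where the product runs over the zeros of $P$. The $\epsilon_k$ have the same sign, and $\epsilon=\max|\epsilon_k|=O(N^{-1/2})$. As in \eqref{E1}, Lemma \ref{weyl} evaluates $\sum(\zeta_k-c)^{-1}$ and $\sum(\zeta_k-c)^{-2}$ up to $O(\log N)$. This gives $\sum\epsilon_k^2\to1$ and $\kappa_N\to\kappa$, where $\kappa=0$ in case (3). Consequently the ratio tends to $e^{\kappa Z-Z^2/2}$ locally uniformly.

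To dominate it, we use the elementary inequalities
\[
(1-y)e^{y}\le\exp\Big(-\frac{y^2}{2(1+|y|)}\Big)\quad(y\le1),\qquad
\big|(1-ye^{i\pi/3})\exp(ye^{i\pi/3})\big|^2=(1-y+y^2)e^y\ge\exp\frac{y^2}{2(1+y)}\quad(y\ge0).
\]
Multiply them over $k$, with $|y|\le\epsilon|Z|$ in the denominators. For large $N$ we obtain
\[
|P(\zeta_j)/P(c)|\le Ce^{-\sigma|\zeta_j-c|}\quad\text{for all }j,\qquad |P(c)/P(z)|\le Ce^{-\sigma|z-c|}\quad\text{on the wedge.}
\]

Put $x=\xi/L$ and $y=\xi'/L$, with $\xi,\xi'$ bounded. By \eqref{wall}, $K(x,y)/L$ equals $(\xi\xi')^{r/2}(1+o(1))$ times an integral with respect to $\mathfrak m_L$. In that integral the Cauchy term is $O(e^{-\sigma|\zeta_j-c|})$. This holds even when $\zeta_j$ is close to $c$, since the contour may be moved away from $\zeta_j$ inside the disc $|z-c|\le1/\sigma$. The limit of $\mathfrak m_L$ has no atom, so the jump at $c$ is harmless and Lemma \ref{bessel} allows us to pass to the limit.

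In case (4), we have $\Lambda=\sigma(\zeta-v_0)$. The first term of \eqref{wall} tends to $0$, because the limit measure does not charge $(-\infty,0]$. To control its tail, note that for $\Lambda\le-1$ the Volterra equation shows that $f_L(\Lambda,\cdot)$ is positive and increasing. It is thus bounded by $C\hat g_L(\Lambda)$, where $g\ge0$ is a bump supported to the right of $\xi$ and $\xi'$, and we saw that $\int\Lambda^2|\hat g_L|^2d\mathfrak m_L$ is bounded. The second term tends to $\mathcal P_{r,\kappa}(\xi,\xi')$, once the wedge is turned onto the imaginary axis.

In case (3), the point $c$ corresponds to $\Lambda=1+o(1)$. With the same tail bound, the first term tends to $B_r(\xi,\xi')$. The second term concentrates on $|\Lambda-1|=o(1)$, so it tends to $0$. The convergence is uniform for bounded $\xi,\xi'\geq0$. Theorem \ref{main} is proved. \qed

\section{Further perspectives}
\subsection{The weakest mode of an optical fiber}
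For the Hermitian Jacobi process all the constants are elementary. We have $n(\omega)=(\sqrt\omega-a-b)_+$ for $\omega\ge0$, whence
\[
\mu=1,\qquad T(\zeta,0)=\frac1{\sqrt\zeta}\log\frac{1+\sqrt\zeta}{1-\sqrt\zeta}.
\]
Inverting the integral in \eqref{T} shows that the roots of $T(\zeta,x)=t$ satisfy
\[
x=\frac a{\sqrt\zeta}\sinh\vartheta+\frac{b^2-a^2-\zeta}{2\zeta}(\cosh\vartheta-1),\qquad e^\vartheta=\frac{1+\sqrt\zeta}{1-\sqrt\zeta}\,e^{-t\sqrt\zeta}.
\]
For $a=b=0$ and $t<2$, one finds $x_-(t)=\cos^2\frac12\big(\arccos(1-t)+\sqrt{t(2-t)}\big)$, in agreement with \cite{DHH}. Since $v_1=a^2<1$, the upper edge has no transition. It is soft at all times if $b^\circ>0$, and hard at all times if $s$ is fixed.

In the channel model of \cite{DHS}, $\lambda_m(t)$ is the power gain of the weakest mode. With as many receivers as transmitters, it changes scale at a finite time.

\begin{cor}
Let $p=m\le d/2$ and $m/d\to\alpha\in(0,1/2]$. Put
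\[
t_d=\frac d{d-2m}\log\frac{d-m}m\quad(t_d=2\text{ if }d=2m),\qquad t_c=\lim t_d .
\]
\begin{enumerate}
\item If $0<t<t_c$, then $\lambda_m(t)$ tends in probability to $x_-^\circ(t)>0$. It has Tracy--Widom fluctuations of order $d^{-2/3}$ around $x_-(t)$.
\item If $t=t_d+4\kappa\sigma/d$, where $\sigma\asymp d^{1/2}$ is as in Theorem \ref{main}(4), then for $\xi>0$
\[
\mathbb P\big(d^2\lambda_m(t)>4\sigma\xi\big)\longrightarrow\det(1-\mathcal P_{0,\kappa})_{L^2(0,\xi)} .
\]
\item If $t>t_c$ and $k$ is the positive root of $k=\tanh(tk/2)$, then $\frac14d^2\big(k^2-(1-2\alpha)^2\big)\lambda_m(t)$ converges in distribution to a standard exponential variable.
\end{enumerate}
\end{cor}

\begin{proof}
Here $r=0$, $b=1-2m/d$ and $T(v_0,0)=t_d$. Apply Theorem \ref{main}, together with the classical identity $\det(1-B_0)_{L^2(0,\xi)}=e^{-\xi}$, see \cite{For}.
\end{proof}

\subsection{Regimes not covered}
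Theorem \ref{main} concerns one time, particles started from a wall, and ratios $m/N$ bounded away from $0$. It does not describe an edge lying on a wall whose exponent tends to infinity more slowly than $N$. We expect the Airy process to reappear there, and we expect the extended kernels to describe the joint statistics at several times. Neither statement is proved here.

\end{document}
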